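# Complementarity problems with a convex set of $P_*(\kappa)$ Jacobians: evaluation bounds logarithmic in $\kappa$, and an oracle barrier to hardness of the $P$-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of interior-point methods for $P_*(\kappa)$ complementarity problems grow like a power of $\kappa$, which can be exponentially large. We consider maps, possibly nonsmooth, whose secants are given by matrices in a known compact convex set of $P_*(\kappa)$ matrices. For normalized data, an $\epsilon$-solution can be found with $O(n^2\log\frac{n(1+\kappa)}{\epsilon})$ evaluations of the map. On a bounded domain, $O(n^3\log\frac1\epsilon)$ evaluations suffice for every $\kappa$, and even for $P_0$ matrices. These bounds count evaluations only, not the work between them. As a consequence, the $P$-matrix linear complementarity problem (LCP) with Boolean oracle gates can be solved exactly with polynomially many oracle calls. Relative to some oracle, this problem is not hard for the class UEOPL. Hence the conjecture of Fearnley, Gordon, Mehta and Savani that the $P$-matrix LCP is UEOPL-hard cannot be proved by a reduction that uses circuits only as such black-box gates.

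**Keywords:** complementarity problem, $P_*(\kappa)$ matrix, handicap, evaluation complexity, oracle separation.

## 1. Introduction

Given a map $F:R^n_+\to R^n$, the complementarity problem asks for vectors $x,s$ with

$$s=F(x),\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1}$$

the product being taken componentwise. For $F(x)=Mx+q$ it is the linear complementarity problem (LCP). A matrix $A$ is a $P_*(\kappa)$ matrix if, for every $u$, the numbers $t_i=u_i(Au)_i$ satisfy

$$\sum_i t_i+4\kappa\sum_i\max\{t_i,0\}\ge0. \tag{2}$$

The least such $\kappa\ge0$ is the *handicap* of $A$. A $P$-matrix has positive principal minors, and a $P_0$ matrix has nonnegative ones. Every $P$-matrix has a finite handicap, and every matrix with a finite handicap is $P_0$ [1].

Let $\mathcal A$ be a compact convex set of matrices. We call $F$ an *$\mathcal A$-map* if for all $x,x'$ in its domain

$$F(x)-F(x')=A(x-x')\quad\text{for some }A\in\mathcal A. \tag{3}$$

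For instance, (3) holds if $F$ is continuously differentiable with Jacobians in $\mathcal A$, by averaging the Jacobian along the segment.

Since the work of Kojima et al. [1], the handicap has governed the analysis of interior-point methods (IPMs) for (1). Li, Zhang and Huang [2] improved the large-update bound of Cho [3] by means of a parameterized kernel function, and asked how much further such bounds can fall. Kernel functions have also been used for nonlinear maps [4] and for products of symmetric cones [5]. The handicap, however, can be exponential in the input size [6]. E.-Nagy and Végh [7] replaced it by its best value under diagonal scaling, and Ma, Végh and Vladu [8] lowered its exponent to $1/2$. The latter raise the prospect of a dependence on $\log(1+\kappa)$, which would give a polynomial algorithm for the $P$-matrix LCP.

The opposite possibility is that this problem is hard. It is not NP-hard unless NP $=$ coNP [9]. Fearnley, Gordon, Mehta and Savani [10] placed it in the class UEOPL, whose defining problem is to find the end of a single exponentially long line, and conjectured that it is hard for that class. Following such a line takes exponentially many queries when the line is a black box [11].

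Evaluation bounds that are logarithmic in the conditioning are classical for monotone maps, where each evaluation removes a half-space. Chen, Li and Yannakakis [12] obtained such a bound for $\ell_\infty$-contractions. Haslebacher, Lill, Schnider and Weber [13] extended it to $\ell_p$-contractions through a generalized centerpoint theorem. Table 1 collects these results.

Table 1. Some known bounds and the bound of this paper

| problem | quantity counted | bound | reference |
|---|---|---|---|
| $P_*(\kappa)$ LCP | Newton steps | $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ | [2] |
| $P_*(\kappa)$ LCP | Newton steps | $O(n^{9/8}\sqrt{1+\kappa}\log\frac n\epsilon)$ | [8] |
| $\ell_p$-contraction with factor $1-\gamma$ | evaluations | $\mathrm{poly}(n,\log\frac1{\gamma\epsilon})$ | [12], [13] |
| $\mathcal A$-map, known $\mathcal A\subset P_*(\kappa)$ | evaluations | $O(n^2\log\frac{n(1+\kappa)}\epsilon)$ | Theorem 4.4 |

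We borrow from [12, 13] the plan of querying a balanced point, obtained from a fixed-point theorem, and discarding a fraction of the candidate solutions. In those papers a norm decides what is discarded. No such norm is available here, since a $P$-matrix may have eigenvalues with negative real part. Our observation is that convexity of $\mathcal A$ can take its place.

The main consequence concerns the linear problem. When a Boolean circuit is written into an LCP, the $P$-property forces a whole convex set of matrices to be $P$-matrices. The evaluation bound then shows that the circuit needs to be consulted only polynomially often. This excludes a black-box proof of the conjecture in [10]. To our knowledge, no such barrier was known for the $P$-matrix LCP.

As in [12, 13], the method is not efficient in time: it handles exponentially many candidates. We do not obtain a polynomial-time algorithm for the $P$-matrix LCP.

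Section 2 describes the setting and the algorithm. Section 3 constructs the query points, and Section 4 counts the evaluations. Section 5 treats the LCP with oracle gates, and Section 6 lists open questions.

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $E$ is the identity matrix. $A_{II}$ is the principal submatrix on $I$, with determinant $1$ if $I$ is empty. The function $\mathrm{sgn}$ acts componentwise, with $\mathrm{sgn}\,0=1$.

## 2. Preliminaries

We work with a product $K=K_1\times\dots\times K_r\subseteq R^n$ of nonempty closed convex sets and a map $F:K\to R^n$. A pair $(x,s)$ is an *$\epsilon$-solution* if

$$\|F(x)-s\|\le\epsilon,\qquad x\in K,\qquad s^T(x'-x)\ge0\ \text{ for all }x'\in K. \tag{4}$$

It is a *solution* if this holds with $\epsilon=0$. For $K=R^n_+$ we recover (1). Products of second-order or semidefinite cones are also allowed.

Write $u^{(j)}$ for the block of $u$ that belongs to $K_j$, and put $t_j=(u^{(j)})^T(Au)^{(j)}$. The matrix classes are understood blockwise. Thus $A$ is $P_*(\kappa)$ if these numbers satisfy (2). It is $P_0$ if every $u\ne0$ has a block with $u^{(j)}\ne0$ and $t_j\ge0$. For blocks of size one these are the usual classes [14, Section 3.4].

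Let $\Pi$ be the projection onto $K$. The *normal maps* [15] of $F$ and of a matrix $A$ are

$$G(z)=F(\Pi z)+z-\Pi z,\qquad G_A(z)=A\,\Pi z+z-\Pi z .$$

If $\|G(z)\|\le\epsilon$, then $x=\Pi z$ and $s=\Pi z-z$ satisfy (4). We call $A$ *$(\alpha,\beta)$-regular*, where $0<\alpha\le\beta$, if

$$\alpha\|z-y\|\le\|G_A(z)-G_A(y)\|\le\beta\|z-y\|\quad\text{for all }z,y. \tag{5}$$

The right inequality always holds with $\beta=1+\|A\|$, since $\Pi$ and $z\mapsto z-\Pi z$ are nonexpansive.

It is useful to allow $\mathcal A$ to be known only up to a finite list.

**Assumption 2.1.** We are given compact convex sets $\mathcal A_1,\dots,\mathcal A_m$ of $(\alpha,\beta)$-regular matrices, with a common member $A_0$. The map $F$ is an $\mathcal A_l$-map for at least one $l$. A number $R_0>0$ with $R_0\ge\|G(0)\|$ is given.

**Lemma 2.2.** *Under Assumption 2.1, $G$ satisfies the inequalities (5), and $G$ and $G_{A_0}$ are homeomorphisms of $R^n$. The unique zero $z^*$ of $G$ satisfies $\|z^*\|\le R_0/\alpha$.*

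Proof. By (3), for all $z,y$ there is $A\in\mathcal A_l$ with

$$G(z)-G(y)=G_A(z)-G_A(y). \tag{6}$$

So $G$ satisfies (5). Any map satisfying (5) is continuous and injective and has a closed image. The image is open by invariance of domain, hence equals $R^n$. The inverse is Lipschitz, and $\alpha\|z^*\|\le\|G(0)\|$. □

A *candidate* is a pair $h=(y,l)$ with $y\in R^n$ and $1\le l\le m$. It represents the guess that $z^*$ is near $y$ and that $F$ is an $\mathcal A_l$-map. Put

$$S_h(z)=\{G_A(z)-G_A(y):A\in\mathcal A_l\}.$$

Since $G_A$ is affine in $A$, this set is compact and convex. Its point of least norm is the *test vector* $v_h(z)$.

A point $z$ is a *center* of a finite set $H$ of candidates if

$$\big|\{h\in H:g^Tv_h(z)>0\}\big|\le\frac n{n+1}|H|\quad\text{for every }g\in R^n. \tag{7}$$

For an accuracy $\epsilon>0$, define

$$\tau=\frac{\alpha\epsilon}{4\sqrt n\,\beta},\qquad \rho=\frac\tau\beta,\qquad \Lambda=\ln m+n\ln\Big(1+\frac{8\sqrt n\,\beta^2R_0}{\alpha^2\epsilon}\Big).$$

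Let $Y$ be a maximal $\rho$-separated subset of the ball $\|y\|\le R_0/\alpha$. Every point of the ball is within $\rho$ of $Y$. Comparing volumes gives $|Y|\le(1+2R_0/(\alpha\rho))^n$, that is, $\ln(m|Y|)\le\Lambda$.

```
Center Algorithm

Input:
  the data of Assumption 2.1; an accuracy ε > 0;
begin
  H := Y × {1,...,m};
  repeat
    choose a center z of H;
    g := G(z);                      (one evaluation of F)
    if ‖g‖ ≤ ε then return z;
    H := { h in H : gᵀv_h(z) > 0 };
end
```

Fig. 1. The algorithm

**Remark 2.3.** Centers and test vectors are defined without reference to $F$, so choosing them costs no evaluation. The map $F$ is evaluated only at points of $K$.

## 3. The center and its properties

**Lemma 3.1.** *For every candidate $h=(y,l)$:*

(i) *$w^Tv_h(z)\ge\|v_h(z)\|^2$ for all $w\in S_h(z)$;*

(ii) *$\|v_h(z)\|\ge\alpha\|z-y\|$;*

(iii) *$v_h$ is continuous.*

Proof. Part (i) is the optimality condition for the projection of $0$ onto a convex set. Part (ii) follows from (5).

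For (iii), let $z_k\to z$, and let $A_k\in\mathcal A_l$ attain $v_h(z_k)$. Every subsequence has a further subsequence along which $A_k\to A\in\mathcal A_l$. Passing to the limit in the minimality of $A_k$ shows that $G_A(z)-G_A(y)$ has least norm in $S_h(z)$. That point is unique, so $v_h(z_k)\to v_h(z)$. □

The next result is a version of Rado's centerpoint theorem [16] in which the points move with the query. We use Kakutani's theorem: a map from a compact convex set to its nonempty convex subsets has a fixed point if its graph is closed.

**Theorem 3.2.** *Every nonempty finite set $H$ of candidates has a center.*

Proof. By Lemma 2.2 we may use $\omega=G_{A_0}(z)$ as the variable. Then each $v_h$ is a continuous function of $\omega$. For $h=(y,l)$ put $\omega_h=G_{A_0}(y)$. Since $A_0\in\mathcal A_l$, we have $\omega-\omega_h\in S_h(z)$. Lemma 3.1 and (5) give

$$\omega^Tv_h\ge\|v_h\|\big(\|v_h\|-\|\omega_h\|\big),\qquad \|v_h\|\ge\frac\alpha\beta\|\omega-\omega_h\|. \tag{8}$$

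Hence there is a closed ball $\Omega$ about the origin such that

$$\omega^Tv_h>0\quad\text{for all }\omega\in\partial\Omega,\ h\in H. \tag{9}$$

Call $H'\subseteq H$ *large* if $|H'|>\frac n{n+1}|H|$, and define

$$C(\omega)=\bigcap_{H'\text{ large}}\mathrm{conv}\{v_h:h\in H'\}.$$

A large set omits fewer than $|H|/(n+1)$ candidates, so any $n+1$ large sets have a common element. By Helly's theorem, $C(\omega)$ is nonempty. It is convex, and its graph is closed because the $v_h$ are continuous.

Let $\Omega'$ be a closed ball that contains $C(\omega)$ for all $\omega\in\Omega$. Let $\Pi_\Omega$ be the projection onto $\Omega$. Kakutani's theorem, applied on $\Omega\times\Omega'$ to

$$(\omega,c)\longmapsto\{\Pi_\Omega(\omega-c)\}\times C(\omega),$$

gives $\omega$ and $c\in C(\omega)$ with $\omega=\Pi_\Omega(\omega-c)$.

If $c\ne0$, then $\omega\in\partial\Omega$ and $c=-t\omega$ with $t>0$. But $c$ is a convex combination of the $v_h$, so (9) gives $\omega^Tc>0$, a contradiction. Therefore $0\in C(\omega)$.

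For any $g$, the convex hull of the vectors $v_h$ with $g^Tv_h>0$ does not contain $0$. So these candidates do not form a large set, which is (7). □

We next estimate the regularity constants. For $D=\mathrm{diag}(\delta)$ with $\delta\in[0,1]^n$, expansion by columns gives

$$\det(AD+E-D)=\sum_{I}\ \prod_{i\in I}\delta_i\prod_{i\notin I}(1-\delta_i)\ \det A_{II}. \tag{10}$$

The right side is a convex combination of the principal minors of $A$.

**Lemma 3.3.** *Let $\|A\|\le1$ and $0<\eta\le1$. For $z,y\in R^n$ put $w=G_{A+\eta E}(z)-G_{A+\eta E}(y)$.*

(i) *If $A$ is $P_*(\kappa)$, then $\|\Pi z-\Pi y\|\le(1+4\kappa)\|w\|/\eta$, and $A+\eta E$ is $\big(\frac{\eta}{4(1+4\kappa)},3\big)$-regular.*

(ii) *If $A$ is $P_0$, then $A+\eta E$ is $\big((\eta/3)^n,3\big)$-regular.*

Proof. Put $p=\Pi z-\Pi y$ and $d=z-y-p$, so that $w=(A+\eta E)p+d$. The variational inequality for the projection onto $K_j$ gives $(p^{(j)})^Td^{(j)}\ge0$.

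(i) It follows that

$$(p^{(j)})^T(Ap)^{(j)}\le\|p^{(j)}\|\|w^{(j)}\|-\eta\|p^{(j)}\|^2 .$$

Substituting in (2) and using the Cauchy–Schwarz inequality, we get $\eta\|p\|^2\le(1+4\kappa)\|p\|\|w\|$. This is the first claim. Since $\|d\|\le\|w\|+2\|p\|$,

$$\|z-y\|\le\|w\|+3\|p\|\le\frac{4(1+4\kappa)}\eta\|w\|.$$

(ii) Let $D$ be block diagonal. Its $j$th block is $0$ if $p^{(j)}=0$, and otherwise

$$\frac{p^{(j)}(p^{(j)})^T}{(p^{(j)})^T(p^{(j)}+d^{(j)})}.$$

Then $D$ is symmetric with eigenvalues in $[0,1]$, and $p=D(z-y)$. Thus $w=J(z-y)$, where $J=(A+\eta E)D+E-D$.

Choose a block diagonal orthogonal matrix $Q$ that diagonalizes $D$. The matrix $A'=Q^TAQ$ is again blockwise $P_0$. A nonzero block with $t_j\ge0$ contains an index $i$ with $u_i\ne0$ and $u_i(A'u)_i\ge0$. So $A'$ is $P_0$ in the usual sense, and

$$\det(A'+\eta E)_{II}\ge\eta^{|I|}\ge\eta^n .$$

By (10), $\det J\ge\eta^n$. As $\|J\|\le3$, the least singular value of $J$ is at least $\eta^n/3^{n-1}$. □

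## 4. Complexity analysis of the algorithm

Fix a candidate $h^*=(y^*,l^*)$ such that $y^*\in Y$, $\|y^*-z^*\|\le\rho$, and $F$ is an $\mathcal A_{l^*}$-map. We show that $h^*$ is never discarded, while the number of candidates falls geometrically.

### 4.1 Survival of the correct candidate

**Lemma 4.1.** *Let $g=G(z)$ with $\|g\|>\epsilon$, and let $v=v_{h^*}(z)$. Then $g$ is within distance $\tau$ of $S_{h^*}(z)$, and*

$$\|v\|>2\sqrt n\,\tau,\qquad g^Tv>0 .$$

Proof. We have $\|G(y^*)\|\le\beta\rho=\tau\le\epsilon/4$. By (6), the vector $w=g-G(y^*)$ lies in $S_{h^*}(z)$, and $\|w\|>\epsilon/2$. Lemma 3.1(ii) and (5) give

$$\|v\|\ge\alpha\|z-y^*\|\ge\frac\alpha\beta\|w\|>\frac{\alpha\epsilon}{2\beta}=2\sqrt n\,\tau .$$

By Lemma 3.1(i), $g^Tv\ge\|v\|^2-\tau\|v\|>0$. □

### 4.2 Decrease of the candidate set

**Theorem 4.2.** *Under Assumption 2.1, the algorithm returns $z$ with $\|G(z)\|\le\epsilon$ after at most $1+(n+1)\Lambda$ evaluations of $F$.*

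Proof. By Lemma 4.1, $H$ always contains $h^*$, so a center exists by Theorem 3.2. If $T$ iterations pass without stopping, then (7) yields

$$1\le\Big(\frac n{n+1}\Big)^Tm|Y|\le e^{\Lambda-T/(n+1)} .$$

Hence $T\le(n+1)\Lambda$. □

A set of matrices has *independent rows* if it is the Cartesian product of the sets of its possible rows. Matrix intervals are examples. In this case half of the candidates can be discarded at each step, as in [12].

**Theorem 4.3.** *If, in addition, every $\mathcal A_l$ has independent rows, then $1+\Lambda/\ln2$ evaluations suffice.*

Proof. Now $S_h(z)$ is a product of intervals. So if $w\in S_h(z)$ and $(v_h)_i\ne0$, then $w_i$ has the sign of $(v_h)_i$ and $|w_i|\ge|(v_h)_i|$. Define, componentwise,

$$\tilde v_h=\mathrm{sgn}(v_h)\max\{|v_h|-\tau,0\},$$

and put $\phi_h=\tilde v_h/\max\{\tau,\|\tilde v_h\|_1\}$. These maps are continuous, and $\|\phi_h\|_1\le1$.

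Use the variable $\omega$ of Theorem 3.2. By (8), $\|\tilde v_h\|\to\infty$ as $\|\omega\|\to\infty$. Thus for large $\|\omega\|$,

$$\omega^T\phi_h\ge\tilde v_h^T\phi_h-\|\omega_h\|\ge\frac{\|\tilde v_h\|}{\sqrt n}-\|\omega_h\|>0 .$$

By Brouwer's theorem, $\sum_{h\in H}\phi_h$ vanishes at some point $z$.

We query this point instead of a center, put $\sigma=\mathrm{sgn}\,G(z)$, and keep the candidates with $\sigma^T\phi_h=1$. The numbers $\sigma^T\phi_h$ lie in $[-1,1]$ and sum to zero, so at most half of the candidates are kept.

If $\|G(z)\|>\epsilon$, Lemma 4.1 gives $\|v_{h^*}\|_\infty>2\tau$, hence $\|\phi_{h^*}\|_1=1$. It also shows that $\sigma_i$ is the sign of $(v_{h^*})_i$ whenever $|(v_{h^*})_i|>\tau$. So $h^*$ is kept, and the bound follows. □

### 4.3 Evaluation complexity

**Theorem 4.4.** *Let $F:K\to R^n$ be an $\mathcal A$-map for a known compact convex set $\mathcal A$ of matrices of norm at most $1$. Let $0\in K$, $\|F(0)\|\le1$ and $0<\epsilon\le\frac12$.*

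(i) *Suppose that $\mathcal A$ consists of $P_*(\kappa)$ matrices and that there is a solution with $\|\bar x\|\le1$. Then an $\epsilon$-solution can be found with*
$$O\Big(n^2\log\frac{n(1+\kappa)}\epsilon\Big)$$
*evaluations of $F$.*

(ii) *Suppose that $\mathcal A$ consists of $P_0$ matrices and that $K$ lies in the unit ball. Then $O(n^3\log\frac1\epsilon)$ evaluations suffice.*

*Both bounds improve by a factor $n$ if $\mathcal A$ has independent rows.*

Proof. Let $G_\eta(z)=G(z)+\eta\,\Pi z$ be the normal map of $F(x)+\eta x$, which is an $(\mathcal A+\eta E)$-map. We apply Theorem 4.2 or 4.3 with $m=1$, $R_0=1$, $\beta=3$, accuracy $\eta$, and $\alpha$ from Lemma 3.3. This gives $z$ with $\|G_\eta(z)\|\le\eta$, and hence

$$\|G(z)\|\le\eta(1+\|\Pi z\|).$$

(i) The point $\bar z=\bar x-F(\bar x)$ satisfies $\Pi\bar z=\bar x$ and $G_\eta(\bar z)=\eta\bar x$. So $\|G_\eta(z)-G_\eta(\bar z)\|\le2\eta$. By (6) and Lemma 3.3(i), $\|\Pi z-\bar x\|\le2(1+4\kappa)$. Therefore $\|G(z)\|\le4(1+2\kappa)\eta$. Taking $\eta=\epsilon/(4(1+2\kappa))$ gives $\Lambda=O(n\log\frac{n(1+\kappa)}\epsilon)$.

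(ii) Here $\|\Pi z\|\le1$, and we take $\eta=\epsilon/2$. Then $\alpha=(\epsilon/6)^n$ and $\Lambda=O(n^2\log\frac1\epsilon)$. □

For matrix intervals, $\mathcal A$ need not be known.

**Corollary 4.5.** *In Theorem 4.4(ii), let all blocks have size one, and let $\mathcal A=\{A:\underline A\le A\le\overline A\}$ be an unknown entrywise interval. Then $O(n^3\log\frac1\epsilon)$ evaluations suffice.*

Proof. Let $\eta=\epsilon/2$ and $\alpha=(\eta/3)^n$. For each matrix interval $\mathcal I$ whose endpoints are multiples of $\alpha/(2n)$ in $[-2,2]$, form

$$\mathcal A(\mathcal I)=\{DA+\eta E:\ A\in\mathcal I,\ D\text{ diagonal with entries in }[0,1]\}.$$

This set is compact and convex, has independent rows, and contains $\eta E$. List those sets whose members are all $(\alpha/2,3)$-regular. The list has at most $(1+8n/\alpha)^{2n^2}$ entries.

Round the endpoints of $\mathcal A$ outwards to obtain $\mathcal I$. Every member of $\mathcal A(\mathcal I)$ is within $\alpha/2$, in norm, of some $DA+\eta E$ with $A\in\mathcal A$. The matrix $DA$ is $P_0$ and has norm at most $1$. By Lemma 3.3(ii), $\mathcal A(\mathcal I)$ is on the list.

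So Assumption 2.1 holds for $F(x)+\eta x$, with $\Lambda=O(n^3\log\frac1\epsilon)$. Theorem 4.3 completes the proof, as in Theorem 4.4(ii). □

**Remark 4.6.** Two kinds of examples show the scope of these results.

(a) Fix a sign pattern with nonnegative diagonal in which every cycle of length $l\ge2$ has sign $(-1)^{l-1}$. The matrices with this pattern, zeros allowed, form a convex cone. Every term of every principal minor is nonnegative. So, after scaling, Theorem 4.4(ii) covers all continuously differentiable maps on a box whose Jacobian has the pattern.

The test matrix $\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$ of [2] is of this kind. So is $E+tP$, where $P$ is the cyclic permutation matrix of order three. For $t>2$ it has an eigenvalue with negative real part. Hence no map $x\mapsto x-\lambda(E+tP)x$ with $\lambda>0$ is a contraction in any norm.

(b) Let $f:R^n\to R^n$ be a contraction with factor $1-\gamma$ in a known norm $\|\cdot\|_*$. By John's theorem we may assume $\|u\|\le\|u\|_*\le\sqrt n\|u\|$. By the Hahn–Banach theorem, $x-f(x)$ is an $\mathcal A$-map for $\mathcal A=\{E-T:\|T\|_*\le1-\gamma\}$. Theorem 4.2 applies with $K=R^n$, $\alpha=\gamma/\sqrt n$ and $\beta=2\sqrt n$. This gives a bound of the type in [13] for every norm.

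## 5. Consequences for the linear problem

An affine map is determined by $n+1$ evaluations, so Section 4 says nothing about an explicit LCP directly. It does restrict the ways in which computation can be built into one.

### 5.1 LCPs with oracle gates

For an oracle $O:\{-1,1\}^*\to\{-1,1\}$, define the *oracle gate*

$$\gamma_O(\xi)=O(\mathrm{sgn}\,\xi)\cdot\min\{1,|\xi_1|,\dots,|\xi_d|\},\qquad\xi\in R^d,\ d\ge1.$$

It agrees with $O$ on Boolean inputs, and one evaluation costs one oracle call. Moreover,

$$|\gamma_O(\xi)-\gamma_O(\xi')|\le\|\xi-\xi'\|_\infty. \tag{11}$$

This is clear if the sign vectors agree. If they differ at $l$, the left side is at most $|\xi_l|+|\xi'_l|=|\xi_l-\xi_l'|$.

An *oracle LCP* is problem (1) with

$$F(x)=Mx+q+\sum_{j=1}^kc_j\,\gamma_O(B_jx+b_j), \tag{12}$$

where the matrices $M,B_j$ and the vectors $q,b_j,c_j$ are rational, of total length $L$. By (11), $F$ is an $\mathcal A$-map for the compact convex set

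$$\mathcal A=\Big\{M+\sum_{j=1}^kc_ja_j^TB_j:\ \|a_j\|_1\le1\text{ for all }j\Big\}. \tag{13}$$

A *vertex matrix* is a member of (13) in which every $a_j$ is a signed coordinate vector. Each principal minor is affine in each $a_j$ separately, because $a_j$ enters through a rank-one term with fixed column $c_j$. So its minimum over $\mathcal A$ is attained at a vertex matrix.

**Definition 5.1.** The problem $\text{P-LCP}^O$ is the following. Given the data of (12), output a solution of (1), or a vertex matrix together with a nonpositive principal minor.

For $k=0$ this is the usual total form of the $P$-matrix LCP [9, 10]. The definition for $k>0$ is ours. We now show that it matches what happens when the oracle is an actual circuit.

Suppose that $O$ is computed by Boolean circuits. Replace AND, OR and NOT by minimum, maximum and negation, and call the resulting function $\Gamma(\xi)$. Put $\theta=\min\{1,|\xi_1|,\dots,|\xi_d|\}$. If $\theta>0$, induction over the circuit shows that $\Gamma(\xi)$ has sign $O(\mathrm{sgn}\,\xi)$ and modulus at least $\theta$. Hence, in all cases,

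$$\gamma_O(\xi)=\max\{-\theta,\min\{\theta,\Gamma(\xi)\}\}. \tag{14}$$

Write (14) using only negations and binary maxima, with a separate copy for each $j$. Replace each $\max\{a,b\}$ by $a+y$, where the new variable $y$ satisfies

$$y\ge0,\qquad y+a-b\ge0,\qquad y(y+a-b)=0 .$$

This turns (12) into an equivalent ordinary LCP. Let $\widetilde M$ be its matrix.

**Lemma 5.2.** *$\widetilde M$ is a $P$-matrix if and only if all members of (13) are $P$-matrices.*

Proof. Consider the principal minor of $\widetilde M$ on a set $I$ of original variables and a set $T$ of new ones. In the order of evaluation, $\widetilde M_{TT}$ is unit triangular. So the minor equals the determinant of the Schur complement of $\widetilde M_{TT}$.

This complement is obtained by imposing $y+a-b=0$ for the variables in $T$, and $y=0$ for the other new variables. Each maximum is thereby replaced by one of its arguments, so each oracle gate becomes a constant or some $\pm\xi_l$. The minor is therefore $\det A_{II}$ for a member $A$ of (13).

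Conversely, every $\pm\xi_l$ can be selected through the branch $-\theta$ of (14), independently for each $j$. So every principal minor of every vertex matrix is a principal minor of $\widetilde M$. □

Thus the convexity needed in Section 4 is already imposed by the $P$-property of the enlarged matrix.

### 5.2 Query complexity

**Theorem 5.3.** *Every instance of $\text{P-LCP}^O$ of length $L$ can be solved exactly by a deterministic decision tree that makes $\mathrm{poly}(L)$ oracle calls. The tree does not depend on $O$, and its queries and outputs have length $\mathrm{poly}(L)$.*

Proof. If some vertex matrix has a nonpositive principal minor, output it. This needs no oracle call.

Otherwise the principal minors of the vertex matrices are positive rationals of polynomial length. Hence all principal minors of all members of $\mathcal A$ are at least $2^{-\mathrm{poly}(L)}$.

For $K=R^n_+$ we have $G_A(z)-G_A(y)=(AD+E-D)(z-y)$, where $D$ is diagonal with entries in $[0,1]$. The norm of this matrix is at most $2^{\mathrm{poly}(L)}$, and by (10) its determinant is at least $2^{-\mathrm{poly}(L)}$. Also $\|G(0)\|\le\|q\|+\sum_j\|c_j\|$. So Assumption 2.1 holds with $m=1$ and with $1/\alpha,\beta,R_0\le2^{\mathrm{poly}(L)}$, all independent of $O$.

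At $x^*=\Pi z^*$, each gate equals $\pm1$ or some $\pm\xi_l$. Hence $F(x^*)=Ax^*+q'$, where $A\in\mathcal A$ and $q'$ are rational of polynomial length. It follows that $z^*$ solves a nonsingular system

$$(AD+E-D)z=-q',$$

where $D$ is diagonal with entries $0$ or $1$. So the components of $z^*$ have polynomial length, and their denominators are bounded by a known number $N=2^{\mathrm{poly}(L)}$.

Run the algorithm with $\epsilon=\alpha/(4N^2)$, using a fixed rule to select centers. The output is within $1/(4N^2)$ of $z^*$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so $z^*$ and $x^*$ are determined.

By Theorem 4.2 there are polynomially many evaluations, and each makes $k$ oracle calls. Every query and the final output are functions of the instance and the earlier oracle answers. □

### 5.3 Separation from UEOPL

An instance of Unique-End-of-Potential-Line [10] is given by successor, predecessor and potential functions on bit strings. We need only instances that consist of one line, starting at the zero string, along which the potential increases. All other strings are self-loops. The only solution of such an instance is the last vertex of the line.

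**Theorem 5.4.** *There is an oracle $O$ relative to which $\text{P-LCP}^O$ is solvable in deterministic polynomial time, while Unique-End-of-Potential-Line is not. In particular, $\text{P-LCP}^O$ is not $\mathrm{UEOPL}^O$-hard, even under polynomial-time Turing reductions with access to $O$.*

Proof. The oracle has two parts, distinguished by the first symbol of a query.

The first part stores the trees of Theorem 5.3. Given an instance and a list of answers, it supplies the bits of the next query or of the output. The trees do not depend on $O$, so this definition is not circular. They are correct for every oracle, including the one being constructed. Walking down the tree therefore solves $\text{P-LCP}^O$ in polynomial time.

For each $t\ge1$, the second part stores a line with vertices $(i,a_i)$, where $0\le i<2^t$, $a_i\in\{0,1\}^t$ and $a_0=0$. Given a pair $(i,a)$, it supplies the bits of its successor and predecessor on the line. It supplies the pair itself when there is none. The potential of $(i,a)$ is $i$.

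We choose the labels by diagonalization, in the manner of [17]. Take the polynomial-time oracle machines in turn. For the current machine, choose a size $t$ not yet touched, so large that its time bound on the line instance of size $t$ is less than $2^t-2$. Run the machine, fixing arbitrarily any undetermined line of another size that it consults.

For size $t$, maintain an initial segment $a_0,\dots,a_j$ and answer as follows.

- A pair $(i,a)$ with $i>j$ is declared to be off the line.
- If $(j,a_j)$ is queried, extend the segment by a label $a_{j+1}$ such that $(j+1,a_{j+1})$ has not been queried, and answer accordingly.
- All other answers are determined by the segment.

When the machine halts, the segment has not reached the last level, and every later level has at least two unqueried labels. Complete the line with unqueried labels so that its last vertex differs from the output. All answers given are consistent with this line, so the machine fails.

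Finally, a polynomial-time reduction to $\text{P-LCP}^O$ would yield a polynomial-time machine for these instances, and no such machine exists. □

## 6. Concluding remarks

For maps whose secants lie in a known convex set of $P_*(\kappa)$ matrices, the number of evaluations needed depends at most logarithmically on $\kappa$. On a bounded domain it can be bounded without $\kappa$. The same convexity arises whenever circuits are written into a $P$-matrix LCP as in Section 5.1. A proof of UEOPL-hardness would therefore have to use circuits in some other way. The ordinary, unrelativized conjecture remains open.

The main question left is whether centers can be computed efficiently. A polynomial-time implementation for a single $P$-matrix would solve the $P$-matrix LCP in polynomial time. We also do not know whether Corollary 4.5 extends from unknown intervals to arbitrary unknown convex sets, or whether the factor $n+1$ in Theorem 4.2 is necessary.
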